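# A Tight log log Bound for Placing Ordered Service Function Chains on Trees and Rings with Node-Independent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tomassilli, Giroire, Huin and Pérennes gave approximation algorithms for placing network functions so that every flow meets its chain, in order, along a fixed route. We consider the case where the price of a function is the same at every node. On a tree, the problem is then easy without the ordering constraints, and we determine how much harder these constraints make it. For chains of at most $s$ functions and simple routes of at most $l$ nodes, we give a deterministic $O(\min\{s,\log\log l\})$-approximation on trees and rings. Already on a line with unit prices, the flow relaxation has a matching integrality gap, and the ratio is optimal up to a constant factor if the Unique Games Conjecture holds and P ≠ NP. On $n$-node networks of bounded treewidth, with the same cost model, the gap is $O(\log n)$ and can reach $(\log n)^{1/3-o(1)}$.

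**Keywords:** Network function virtualization, Service function chains, LP rounding, Hardness of approximation

## 1 Introduction

In a virtualized network, a service is a sequence of software functions that a flow must traverse. One copy of a function can serve many flows, but only if it sits at a suitable place in the sequence of each of them. Tomassilli, Giroire, Huin and Pérennes [1, 2] showed how to handle this ordering requirement with provable guarantees. Their hardness result comes from SET COVER and holds for a single function, so it does not measure the difficulty caused by the order.

**The Problem.** We ask how hard the placement becomes when order is its only source of difficulty. Suppose that the network is a tree and that each function has the same price on all nodes, as with a license fee. Without order, each function separately has to hit a family of paths with few nodes, which can be done optimally in polynomial time [5]. Does a constant approximation factor remain possible once order is imposed?

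**Contributions.** Throughout, routes are simple paths of at most $l$ nodes, chains have at most $s$ functions, and prices do not depend on the node.

- On trees and rings, we round the flow LP of [1] with a loss of $O(\min\{s,\log\log l\})$, for any number of demands and functions (Theorem 1).
- On a line with unit prices, this LP has gap $\Omega(\min\{s,\log\log l\})$. Under the Unique Games Conjecture (UGC), beating this order is NP-hard (Theorem 2).
- For bounded treewidth, the gap is $O(\log n)$ on $n$ nodes. It can be $\Omega((\log n/\log\log n)^{1/3})$ at pathwidth 9 (Proposition 1 and Theorem 3).

**State of the art.** The best published guarantee we know of is that of [1, 2], about $\ln|\mathcal D|+(s-1)\ln l$ for a set $\mathcal D$ of demands. It holds for arbitrary networks and costs. An exact algorithm for tree topologies appears in [2]; under its assumptions, Theorem 2 excludes one that is polynomial on all tree instances. The guarantees of [3] ignore the order, and those of [4] concern a single function.

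Rounding to the highest node of a separator hierarchy is the idea behind distance labelings [6]. It gives a logarithmic ratio, and our algorithm refines it. The halving argument in Lemma 3 is adapted from a lower bound for private counters by Cohen, Lyu, Nelson, Sarlós and Stemmer [7]. They also make an algorithm ignore later points, using Ramsey theory, whereas we obtain this from monotonicity. The test in Lemma 6 follows Bansal and Khot [8] and Svensson [9], and the passage from an LP gap to hardness is in the spirit of [10]. A proof of the UGC was recently announced [13]. We keep it as an explicit hypothesis.

**Content.** Section 2 defines the problem and its relaxation. Section 3 gives the algorithm and Section 4 the matching lower bounds. Section 5 treats bounded treewidth.

## 2 Problem Formulation

**Input:** A digraph $G=(V,E)$, a set $\mathcal F$ of functions with prices $c_f\ge0$, and a set $\mathcal D$ of demands. A demand $d$ has a simple route `path(d)` of at most $l$ nodes and a chain `sfc(d)` $=r_1,\dots,r_{s(d)}$ with $s(d)\le s$.

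**Output:** A placement $\Pi\subseteq V\times\mathcal F$ such that each route contains nodes $v_1,\dots,v_{s(d)}$, in this order and not necessarily distinct, with $(v_j,r_j)\in\Pi$.

**Objective:** minimize $\sum_{(v,f)\in\Pi}c_f$.

We denote the optimum by OPT, assume $l\ge4$, and take logarithms in base 2. Topologies refer to the underlying undirected graph.

The relaxation of [1] sends, for each demand, one unit of flow through a layered network. Layer $j$ is a copy of the route, its node $v$ has capacity $x_{r_j}(v)$, and arcs between consecutive layers never move backwards along the route. We use an equivalent form.

For a probability distribution $\mu$ on a route and $t\in(0,1]$, let $\mu^{-1}(t)$ be the first node at which the cumulative mass reaches $t$. Write $\mu\preceq\mu'$ if every prefix of the route has at least as much mass under $\mu$ as under $\mu'$. Equivalently, $\mu^{-1}(t)$ is never after $\mu'^{-1}(t)$. Then $x\ge 0$ is feasible if and only if each demand has distributions
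$$\mu_1\preceq\dots\preceq\mu_{s(d)}\quad\text{with}\quad \mu_j\le x_{r_j}\ \text{pointwise}.\tag{1}$$
Indeed, the flows through the layers satisfy (1). Conversely, averaging the paths $(\mu_1^{-1}(t),\dots,\mu_{s(d)}^{-1}(t))$ over $t$ gives a unit flow.

We write $x(A)=\sum_{v\in A}x(v)$ and $|x|$ for the total mass. LP denotes the minimum of $\sum_f c_f|x_f|$.

## 3 Approximation Algorithms for Trees and Rings

**Definition 1.** A *selector* for a path maps each distribution $\mu$ on the path to a node $\varphi(\mu)$ of the path, so that $\varphi(\mu)$ is not after $\varphi(\mu')$ whenever $\mu\preceq\mu'$.

Given (1), installing each $r_j$ at $\varphi(\mu_j)$ satisfies the demand. We therefore need selectors that take few values on all the distributions $\mu\le x_f$ together.

### 3.1 A Selector for the Line

Arrange the nodes $1,\dots,2^h-1$ as a complete binary search tree. Let $R(t)$ be one plus the number of right turns from the root to $t$, and define $L(t)$ likewise with left turns. Let $\nu(i)$ be the exponent of 2 in $i$. For $1\le i\le h$, put
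$$K=\lfloor\log h\rfloor+1,\qquad \theta(i)=\frac13-\frac{\nu(i)}{6K}\in\Big(\frac16,\frac13\Big].$$
To compute $\varphi(\mu)$, start at the root. At node $t$:

- go right if $\mu(\le t)<\theta(R(t))$;
- go left if $\mu(\ge t)<\theta(L(t))$;
- otherwise, return $t$.

The first two cases exclude each other. The mass on either side of the current subtree is below $1/3$, so this subtree has mass above $1/3$. In particular, the search stops at a leaf at the latest.

**Lemma 1.** *The map $\varphi$ is a selector with the following properties.*

1. *If $\varphi(\mu)=t$, then $\mu(\le t)>1/6$ and $\mu(\ge t)>1/6$.*
2. *Moving mass towards $\varphi(\mu)$, without passing it, does not change $\varphi(\mu)$.*
3. *For every $x\ge0$, the set $\{\varphi(\mu):\mu\le x\}$ has at most $30K|x|$ nodes.*

*Proof.* Let $\mu\preceq\mu'$. At any node, if $\mu$ goes right then so does $\mu'$, and if $\mu'$ goes left then so does $\mu$. Hence $\varphi(\mu)\le\varphi(\mu')$. Property 1 follows from the stopping rule. The moves in Property 2 preserve each inequality that caused a turn, and the two that caused the stop.

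For Property 3, call a node *heavy* if its subtree has $x$-mass above $1/3$. All selected nodes are heavy. The heavy nodes form a subtree with at most $3|x|$ leaves, so at most $6|x|$ of them have zero or two heavy children. The others form at most $6|x|$ maximal descending paths, which we call *runs*.

In one run, list the nodes whose heavy child is the right one as $t_a<\dots<t_b$, indexed so that $R(t_i)=i$. Suppose that $t_i=\varphi(\mu)$ with $\mu\le x$, and let $a\le j<i$. The search went right at $t_j$, so $\mu((t_j,t_i])>\theta(i)-\theta(j)$. Thus
$$12K\,x((t_j,t_i])>2(\nu(j)-\nu(i)).\tag{2}$$
Put $\Psi(i)=12K\,x((t_a,t_i])+\nu(i)$. Then $\Psi(i)\ge\Psi(j)+1$. This is immediate if $\nu(j)<\nu(i)$, and it follows from (2) if $\nu(j)>\nu(i)$. If $\nu(j)=\nu(i)$, some $j'$ between $j$ and $i$ has $\nu(j')>\nu(i)$, and we apply (2) to $j'$.

Consequently, at most $K+12K\,x((t_a,t_b])$ of these nodes are selected. The nodes whose heavy child is the left one are treated symmetrically.

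Each interval $(t_j,t_{j+1}]$ consists of $t_{j+1}$ and its non-heavy subtree. The intervals used in these bounds are therefore disjoint, over all runs and both sides. The total is at most $6|x|+2K\cdot6|x|+12K|x|\le30K|x|$. ∎

### 3.2 LP Rounding on a Forest

Fix a rooted forest on $V$, with roots at depth 1. A path in it is *vertical* if one of its ends is an ancestor of the other. Take $h=\lceil\log(2l+1)\rceil$, so that $K=O(\log\log l)$.

For $b\ge0$, *slab* $b$ consists of the nodes of depths $bl+1,\dots,bl+2l$. A vertical path $Q$ of at most $l$ nodes lies in some slab, and we assign it to one such slab $b$. Define $\varphi_Q(\mu)$ by applying $\varphi$ to the distribution of the depth minus $bl$, and taking the node of $Q$ at the resulting depth. This node exists by Property 1. The map $\varphi_Q$ is a selector for either direction of $Q$.

**Lemma 2.** *For every $x\ge0$ on $V$, at most $780K|x|$ nodes have the form $\varphi_Q(\mu)$, where $Q$ is as above and $\mu\le x$.*

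*Proof.* Each node lies in at most two slabs. It is thus enough to restrict the forest and $x$ to one slab and prove the bound $390K|x|$.

Call a node *big* if its subtree has $x$-mass above $1/6$. Selected nodes are big by Property 1. The big nodes form a forest with at most $6|x|$ leaves. Partition it into at most $6|x|$ vertical paths.

For each path $S$ of this partition, let $\pi_S$ send every node in the same tree to its nearest node of $S$. Put $x_S(u)=\min\{1,x(\pi_S^{-1}(u))\}$. If $t=\varphi_Q(\mu)$ lies on $S$, then $\pi_S$ moves the mass of $\mu$ along $Q$ towards $t$, and the resulting distribution is at most $x_S$. By Properties 2 and 3, $S$ contains at most $30K|x_S|$ selected nodes.

At most $12|x|$ big nodes have a neighbor on another path of the partition. For every other big node $u$, the set $\pi_S^{-1}(u)$ consists of $u$ and the non-big subtrees attached to it. These sets are pairwise disjoint. Hence $\sum_S|x_S|\le12|x|+|x|$, which gives the bound. ∎

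**Theorem 1.** *Suppose that prices are node-independent and that we are given a rooted forest in which every route splits into at most $q$ vertical pieces. A placement of cost $O(q\min\{s,\log\log l\})\cdot\mathrm{LP}$ can be found in deterministic polynomial time. On trees and rings, one can take $q=2$.*

*Proof.* Solve the LP and return the cheaper of two placements.

*First placement.* Consider a route with pieces $Q_1,Q_2,\dots$ and a distribution $\mu$ on it. Let $i$ be the least index with $\mu(Q_1\cup\dots\cup Q_i)\ge i/q$. Let $\hat\mu$ be the law of $\mu^{-1}(t)$ for $t$ uniform in $((i-1)/q,i/q]$. Then $\hat\mu$ is supported on $Q_i$ and $\hat\mu\le q\mu$. Select $\varphi_{Q_i}(\hat\mu)$.

This is a selector for the route. Indeed, $\mu\preceq\mu'$ implies $i\le i'$, and it implies $\hat\mu\preceq\hat\mu'$ when $i=i'$. By Lemma 2 applied to $qx_f$, the resulting placement has at most $780qK|x_f|$ copies of each $f$.

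*Second placement.* For each demand and each $j$, take the subpath spanned by the nodes $\mu_j^{-1}(t)$ with $t\in((j-1)/s,j/s]$. These subpaths occur in order, so it suffices to install $r_j$ anywhere on the $j$-th one. That subpath contains a vertical path of $x_{r_j}$-mass at least $1/(qs)$, which we assign to $r_j$.

For each $f$, repeatedly take an assigned path that is not yet hit and whose top node is deepest, and install $f$ at that top node. The paths taken are disjoint, since a later one meeting an earlier one would contain its top. Hence at most $qs|x_f|$ copies are installed.

A route in a rooted tree has at most two vertical pieces. For a ring, delete one link and root the remaining line at an end. ∎

Any spanning tree of a connected network with $|V|-1+c$ links gives $q\le2c+2$. If the price of each function varies between nodes by a factor of at most $\kappa$, the ratio is multiplied by $\kappa$.

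## 4 Lower Bounds for the Line

### 4.1 Every Selector Takes Many Values

Fix $k\ge2$ and put
$$N=2k,\qquad T=2^N+1,\qquad B=4(T+1)^{k+1}.$$
The line has nodes $0,\dots,B^T$. Their number $n$ satisfies $\log\log n=O(k)$. Write each $z<B^T$ with $T$ digits in base $B$. Let $z|t$ be obtained by keeping the first $t$ digits and setting the others to zero.

A *type* is a pair $f=(z,\beta)$ with $0\le z<B^T$ and $\beta\in\{0,1\}^N$. Start from $J_0=\{1,\dots,2^N\}$, and let $J_i$ be the left or right half of $J_{i-1}$ according to $\beta_i$. Put $d_i=\min J_i$ and $a_i=z|d_i$, so that $a_1\le\dots\le a_N$. The *windows* of $f$ and the *rank* of a node $v$ are
$$W_{f,o}=(a_{o+1},\dots,a_{o+k})\quad(0\le o<k),\qquad \operatorname{rk}_f(v)=\#\{i\in[N]:v>z|(d_i-1)\}.$$

A *tuple selector* maps each nondecreasing $k$-tuple $W$ of nodes to a node between its first and last entries, and is nondecreasing for the coordinatewise order.

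**Lemma 3.** *Let $\psi$ be a tuple selector and $f$ a uniformly random type. The expected number of distinct ranks $\operatorname{rk}_f(\psi(W_{f,o}))$, $0\le o<k$, is at least $k/24$.*

*Proof.* For a nondecreasing $w\in[T]^k$, let $z|w=(z|w_1,\dots,z|w_k)$ and
$$\tau(w)=\min\{t\ge0:\psi(z|w)\le z|t\}.$$
The map $\tau$ is nondecreasing and $\tau(w)\le w_k$. Call $z$ *good* if:

- all its digits are nonzero, which implies $\tau(w)\ge w_1$;
- for each $0\le t<T$, whether $\tau(w)\le t$ depends only on the entries of $w$ that are at most $t$.

*At least half of the values $z$ are good.* Fix $t$, the first $t$ digits of $z$, and the sequence $u$ of entries of $w$ that are at most $t$. For $0\le b\le B$, let $W^b$ be $z|u$ completed to length $k$ with copies of $z|t+bB^{T-t-1}$. If the next digit of $z$ is $b$, then $W^b\le z|w\le W^{b+1}$ for every such $w$.

The truth value of $\psi(W^b)\le z|t$ changes at most once as $b$ grows. So, except for at most one value of the next digit, all these $w$ give the same answer. By a union bound, $z$ fails to be good with probability at most $(T+T(T+1)^k)/B\le1/2$.

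*Few windows share a rank.* Fix a good $z$ and reveal the bits of $\beta$ one at a time. Let $w^{i,o}$ consist of entries $o+1,\dots,o+k$ of the sequence $(d_1,\dots,d_i,T,\dots,T)$. For $t<T$, let $H_i(t)=\#\{o:\tau(w^{i,o})\le t\}$. Then $H_0=0$, and
$$H_i(t)=H_{i-1}(t)\ \text{ for }t<d_i,\qquad H_i(t)\le H_{i-1}(t)+1\ \text{ for all }t<T.\tag{3}$$
The equality holds because $z$ is good. The inequality holds because $w^{i,o+1}\ge w^{i-1,o}$.

Let $\Delta_i=\#\{o:\tau(w^{i,o})\in J_i\}$ and $X_i=\#\{o:\tau(w^{i-1,o})\in J_i\}$. By (3), $\Delta_i\le X_i+1$. Given the earlier bits, the two equally likely values of $X_i$ add up to $\Delta_{i-1}$. By induction from $\Delta_0=0$,
$$\mathbb E\Delta_i\le1+\tfrac12\mathbb E\Delta_{i-1}\le2,\qquad \mathbb E\Delta_i^2\le1+\mathbb E\Delta_{i-1}+\tfrac12\mathbb E\Delta_{i-1}^2\le6.$$

Let $M_i$ count the indices $o$ for which $\psi(W_{f,o})$ has rank $i$. These are the indices with $d_i\le\tau(w^{N,o})<d_{i+1}$, where $d_{N+1}=T$. We have $\sum_{i=1}^NM_i=k$. For $i<N$, (3) gives
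$$M_i=H_i(d_{i+1}-1)-H_i(d_i-1)\le\Delta_i.$$
Also $M_N\le\Delta_N$, since $\tau(w^{N,o})\le d_N$.

Finally, $\mathbf 1_{M>0}\ge M/6-M^2/144$ for all $M\ge0$. For good $z$, the expected number of distinct ranks is therefore at least $k/6-6N/144=k/12$. ∎

### 4.2 From Selectors to Demands

Put $s_0=96k$.

**Definition 2.** A *pattern* is a sequence $(f_1,o_1),\dots,(f_j,o_j)$, with $1\le j\le s_0$ and repetitions allowed, such that $W_{f_1,o_1}\le\dots\le W_{f_j,o_j}$. Its route runs from the first entry of its first window to the last entry of its last window. A family $(P_f)$ of node sets *serves* the pattern if this route contains nodes $v_1\le\dots\le v_j$ with $v_i\in P_{f_i}$.

**Lemma 4.** *If $(P_f)$ serves every pattern, then the average of $|P_f|$ over all types is at least $k/48$.*

*Proof.* Call the least possible value of $v_j$ the *end* of a pattern. For $0\le j\le s_0$, let $\psi_j(W)$ be the maximum of the first entry of $W$ and of the ends of all patterns of length at most $j$ whose last window is at most $W$. These maps are tuple selectors, and $\psi_j\le\psi_{j+1}$.

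Let $j<s_0$ and $W=W_{f,o}$. Then $P_f$ meets the interval $[\psi_j(W),\psi_{j+1}(W)]$. Indeed, if $\psi_j(W)$ is the first entry of $W$, take the end of the one-term pattern $(f,o)$. Otherwise, append $(f,o)$ to a pattern attaining $\psi_j(W)$ and take the end of the new pattern.

So the rank of $\psi_j(W)$ strictly increases from $j$ to $j+1$, unless it is the rank of a node of $P_f$. By Lemma 3, the average of $\sum_o\operatorname{rk}_f(\psi_j(W_{f,o}))$ increases by at least $k/24-\mathbb E|P_f|$ at each step. This sum stays in $[0,2k^2]$. Hence $96k\,(k/24-\mathbb E|P_f|)\le2k^2$. ∎

We now create many functions of each type. A *system* consists of a finite set $Y$ and a set $\mathcal E$ of injective maps $e:[s_0]\times\mathbb Z_k\to Y$. Its instance has a function $(f,y)$ of price 1 for every type $f$ and every $y\in Y$. For each pattern and each $e\in\mathcal E$, it has a demand on the route of the pattern, whose $i$-th function is $(f_i,e(i,o_i))$. No chain repeats a function.

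Let $p$ be the number of types and $\delta=2^{-np-1}$.

**Definition 3.** A system is *dense* if every set of at least $\delta|Y|$ elements of $Y$ contains the image of some $e\in\mathcal E$. It is *aligned* if there is a map $\lambda:Y\to\mathbb Z_k\cup\{*\}$ with at most $2|Y|/k$ stars such that each $e\in\mathcal E$ has some $u\in\mathbb Z_k$ with $\lambda(e(i,o))\in\{u+o,*\}$ for all $i,o$.

**Lemma 5.** *Every system satisfies $\mathrm{LP}\le2p|Y|$. A dense system satisfies $\mathrm{OPT}\ge kp|Y|/96$. An aligned system satisfies $\mathrm{OPT}\le6p|Y|$.*

*Proof.* Give $(f,y)$ mass $1/k$ at each of $a_1,\dots,a_{2k}$, counted with multiplicity. The uniform distributions on the windows of a pattern then satisfy (1).

Suppose that a dense system has a placement of cost below $kp|Y|/96$. Each $y$ defines a family $(P_f)$, namely the locations of the functions $(f,y)$. For more than half of the elements $y$, this family has total size below $kp/48$. There are only $2^{np}$ families, so at least $\delta|Y|$ of these elements define the same one. They contain the image of some $e$. This family therefore serves every pattern, contradicting Lemma 4.

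In an aligned system, install $(f,y)$ at the two nodes $a_i$ with $i\equiv\lambda(y)\pmod k$, or at all $a_i$ if $\lambda(y)=*$. The cost is at most $6p|Y|$. For a demand built from $e$, represent its value $u$ in $\{1,\dots,k\}$. Each function of the chain is installed at the $u$-th entry of its window, and these entries are in order. ∎

### 4.3 Hardness of Approximation

A unique game is a biregular bipartite graph on $U\cup U'$, with a permutation $\pi_{vw}$ of $[m]$ on each edge $vw$. A labeling $\ell$ satisfies $vw$ if $\pi_{vw}(\ell(v))=\ell(w)$. We use the standard form of the UGC due to Khot and Regev [11]; see also [8]. For every $\gamma>0$, there is an $m$ for which it is NP-hard to distinguish:

- **Yes:** some labeling satisfies all edges at a $1-\gamma$ fraction of the vertices of $U'$.
- **No:** no labeling satisfies a $\gamma$ fraction of the edges.

We also use the following consequence of [12, Theorem 3.1]. Here $\operatorname{Inf}^{\le D}_i$ is the usual degree-$D$ influence under the uniform measure. It is convex, and for a $[0,1]$-valued function these influences are each at most 1 and sum to at most $D$.

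**Fact.** *Let $M$ be a symmetric, irreducible, aperiodic Markov chain on a finite set $\Omega$, and let $\varepsilon>0$. There are $D$ and $\kappa>0$, independent of $m$, with the following property. If $g,g':\Omega^m\to[0,1]$ have means at least $\varepsilon$ and $\langle g,M^{\otimes m}g'\rangle=0$, then $\operatorname{Inf}^{\le D}_i(g)\ge\kappa$ for some $i$.*

**Lemma 6.** *For fixed $k$, sufficiently small $\gamma$ and fixed $m$, a polynomial-time reduction maps Yes games to aligned systems and No games to dense systems.*

*Proof.* Let $\Omega=\mathbb Z_k\times\mathbb Z_k$. A symbol $(a,b)$ has *value* $a$ and is a *joker* if $b=0$. A word $\eta\in\Omega^m$ *matches* $\xi\in\mathbb Z_k^m$ if each non-joker $\eta_i$ has value $\xi_i$.

Let $Y_0=U'\times\Omega^m$. Call a tuple of elements $y_o=(w_o,\eta^o)$, $o\in\mathbb Z_k$, *admissible* if the $w_o$ have a common neighbor $v$ and there is a $\xi$ such that each $\eta^o\circ\pi_{vw_o}$ matches $\xi+(o,\dots,o)$. Let $Y$ contain $\lceil2s_0k/\delta\rceil$ copies of each element of $Y_0$. Let $\mathcal E$ consist of the injections $e$ such that, for some admissible tuple, every $e(i,o)$ is a copy of $y_o$.

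*Yes case.* Give the copies of $(w,\eta)$ a star if $w$ has an unsatisfied edge or $\eta_{\ell(w)}$ is a joker. Otherwise, give them the value of $\eta_{\ell(w)}$. The fraction of stars is at most $\gamma+1/k\le2/k$, and $u=\xi_{\ell(v)}$ witnesses alignment.

*No case.* A subset of $Y$ of density at least $\delta$ contains at least $s_0k$ copies of each element of some $A\subseteq Y_0$ of density at least $\delta/2$. It suffices to show that $A$ contains an admissible tuple. Suppose that it does not.

Let $g_w$ be the indicator of $\{\eta:(w,\eta)\in A\}$. For $v\in U$, let $g_v(\eta)$ be the average of $g_w(\eta\circ\pi_{vw}^{-1})$ over the neighbors $w$ of $v$. At least a $\delta/4$ fraction of the vertices $v$ have $\mathbb Eg_v\ge\delta/4$. Fix such a $v$.

Call $\xi$ *free* if no $\eta$ with $g_v(\eta)>0$ matches it. By assumption, at least one of the $k$ shifts $\xi+(o,\dots,o)$ of any $\xi$ is free. Let $g'(\eta')$ indicate that the vector of values of $\eta'$ is free. Then $\mathbb Eg'\ge1/k$.

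Define $M$ on symbols $(a,b)$ as follows. With probability $1/2$, resample $b$. Otherwise, resample $a$ if $b=0$, and stay put if $b\ne0$. This chain is symmetric, irreducible and aperiodic. A step preserves the value of every non-joker, so $\langle g_v,M^{\otimes m}g'\rangle=0$.

The Fact gives an $i$ with $\operatorname{Inf}^{\le D}_i(g_v)\ge\kappa$, which we take as the label of $v$. By convexity, at least a $\kappa/2$ fraction of its neighbors $w$ have $\operatorname{Inf}^{\le D}_{\pi_{vw}(i)}(g_w)\ge\kappa/2$. Label each $w$ at random among its at most $2D/\kappa$ coordinates of influence at least $\kappa/2$, or arbitrarily if there are none. The expected fraction of satisfied edges is at least $\delta\kappa^2/(16D)$. This is a contradiction for smaller $\gamma$. ∎

**Theorem 2.** *There is an absolute constant $\alpha>0$ with the following property. Fix $s\ge1$ and $l\ge4$, and put $\rho=\alpha\min\{s,\log\log l\}$. Consider instances on a directed line of at most $l$ nodes, with unit prices and chains of at most $s$ distinct functions.*

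1. *Some instance has $\mathrm{OPT}\ge\rho\cdot\mathrm{LP}>0$.*
2. *If $\rho>1$ and the UGC holds, approximating OPT within $\rho$ is NP-hard.*

*Proof.* There is nothing to prove if $\rho\le1$. Otherwise, take the largest $k$ with $96k\le s$ and $n\le l$. Since $\log\log n=O(k)$, a small enough $\alpha$ ensures that this $k$ exists and that $k/576>\rho$.

The system of all injections into a set of size at least $s_0k/\delta$ is dense. By Lemma 5, its gap is at least $k/96$. Lemmas 5 and 6 give hardness within any factor below $k/576$. The reduction is polynomial because the number of patterns depends only on $k$. ∎

## 5 Networks of Bounded Treewidth

An *elimination forest* is a rooted forest on $V$ in which every link joins a node to one of its ancestors. For bounded treewidth, one of height $O(\log n)$ can be found in polynomial time [14], where now $n=|V|$.

**Proposition 1.** *With node-independent prices and an elimination forest with $H$ levels, a placement of cost at most $H\cdot\mathrm{LP}$ can be found in polynomial time.*

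*Proof.* Each subpath of a route has a unique node that is an ancestor of all its nodes. Select this node in the subpath spanned by the support of $\mu$. If $\mu\preceq\mu'$, neither end of this subpath moves backwards. If the selected node moved backwards, both selected nodes would lie in both subpaths, which is impossible. So this is a selector. For $\mu\le x_f$, the subtree of the selected node has $x_f$-mass at least 1, and each level has at most $|x_f|$ such nodes. ∎

Theorem 1 does not extend to these networks, because routes can turn back and pass close to themselves.

**Theorem 3.** *For infinitely many $n$, there is an instance with node-independent prices, on an $n$-node network of pathwidth at most 9, with $\mathrm{OPT}/\mathrm{LP}=\Omega((\log n/\log\log n)^{1/3})$.*

*Proof.* Fix $k\ge2$, and put $J=3k(2k+2)$ and $C=J(2J)^{kJ}$. The network has $C$ columns of five nodes, with all links between nodes of equal or adjacent columns. Its pathwidth is at most 9, and $\log n=\Theta(k^3\log k)$. A walk on the columns that visits each at most five times can be realized as a simple route.

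*Functions.* For each step $\sigma=(2J)^j$ with $1\le j\le kJ$, partition the columns into arithmetic progressions of $J$ terms and difference $\sigma$. We call these progressions *tracks*; there are $kC$ in total. The columns of a track are its *marks*. Group them into consecutive blocks $A_0,\dots,A_{2k+1}$ of $3k$ marks each. Every column $t$ has two functions $g_t,g'_t$ of price 1. Every track has its own functions $f_1,\dots,f_{2k}$ of price $1/k^2$.

*Demands.* There is a demand for every choice of a track, a $k$-element set $S\subseteq[2k]$, and marks $t_i$ in the middle third of $A_i$ for $1\le i\le i^*=\max S$.

Its route makes sweeps $Z_1,\dots,Z_{i^*}$, joined by leftward returns. Sweep $Z_i$ goes rightwards from the first mark of $A_{i-1}$ to the last mark of $A_{i+1}$. A column lies on at most three sweeps and two returns.

Its chain has $i^*$ stages. Stage $i$ is $(g_{t_i},f_i,g'_{t_i})$ if $i\in S$, and $(g_{t_i},g'_{t_i-\sigma})$ otherwise.

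*Fractional cost.* Give $g_t$ and $g'_t$ mass 1 on each node of column $t$. Give $f_i$ mass $1/k$ on each node of each mark of $A_i$. The cost is $10C+30C=40C$.

To verify (1), we move $k$ tokens of mass $1/k$ forwards along the route. At stage $i$, let $r=|S\cap[i-1]|<k$.

- For $g_{t_i}$, put the first $r$ tokens at $t_i$ on $Z_{i-1}$ and the others at $t_i$ on $Z_i$.
- If $i\notin S$, move the first $r$ tokens to $t_i-\sigma$ on $Z_i$ and the others to $t_i-\sigma$ on $Z_{i+1}$.
- If $i\in S$, serve $f_i$ by spreading the tokens over $k$ consecutive marks of $Z_i$, with token $r+1$ at $t_i$. Then move the first $r+1$ tokens to $t_i$ on $Z_i$ and the others to $t_i$ on $Z_{i+1}$.

No token needs $Z_0$, since $r=0$ at the first stage. None needs $Z_{i^*+1}$, since $r+1=k$ at the last.

*Integral cost.* Fix a feasible placement. A copy of $g_t$ or $g'_t$ *spoils* the track of step $\sigma$ containing $t$ if its column is at distance in $[\sigma/2,J\sigma)$ from $t$. These ranges are disjoint, so each copy spoils at most one track.

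Consider an unspoiled track, and say that a column is *near* a mark if their distance is below $\sigma/2$. On the routes of this track, $g_t$ and $g'_t$ can only be executed near $t$. We claim that more than $k$ of the functions $f_i$ have at least $k$ copies each. Otherwise, there is a demand in which, for every $i\in S$, no copy of $f_i$ is near $t_i$.

For this demand, we show by induction that stage $i$ finishes strictly after $Z_i$. First, the stage starts on $Z_i$ or later. This is clear for $i=1$. For $i>1$, the previous stage finished after $Z_{i-1}$ and in a column further left, so stage $i$ cannot start on the leftward return. If the stage also finished on $Z_i$, it would lie entirely on this rightward sweep. For $i\notin S$, its two functions would then be in the wrong order. For $i\in S$, the function $f_i$ would be executed near $t_i$. Both are impossible, which completes the induction. As the route ends with $Z_{i^*}$, the demand is unsatisfied, and the claim follows.

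Each track, spoiled or not, thus accounts for a separate cost of at least 1. Hence $\mathrm{OPT}\ge kC$, and the gap is at least $k/40$. ∎

## 6 Conclusion

With node-independent prices on trees and rings, the flow relaxation has worst-case gap $\Theta(\min\{s,\log\log l\})$. If the UGC holds and P ≠ NP, this is also the order of the best polynomial-time ratio. Our constants are large, so the improvement is asymptotic. For bounded treewidth, the order of the gap remains open between $(\log n)^{1/3-o(1)}$ and $\log n$.
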